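# A Polynomial-Dimension Communication Lower Bound for Fixed-Order Nonconvex Consensus Optimization at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—Incremental methods such as I-ADMM pass a token along one fixed Hamiltonian cycle. If the cycle is random or the data are i.i.d., one may hope that consecutive agents act as fresh samples, at a cost only logarithmic in the dimension $p$. We show that this fails for smooth nonconvex problems. Let $N$ be the number of local functions and $T=L\Delta/\epsilon^2$ the iteration complexity of gradient descent. Suppose that $T$ exceeds $N$ by a polylogarithmic factor, $p$ is at least a fixed polynomial in $T$, and agents make $\mathrm{poly}(T)$ gradient calls or proximal calls with penalty at least $2L$. Then every randomized algorithm on a fixed, uniformly random cycle needs $\tilde\Omega(NT)$ transmissions, in the worst case, to find an $\epsilon$-stationary point. Gradient descent attains this bound, whereas fresh random sampling on a complete graph needs only $O(\sqrt N\,T)$. Under the same conditions, i.i.d. data can require $\tilde\Omega(rT)$ rounds on any connected network, where $r$ is the smallest radius of a ball holding most of the data. Polynomial dimension is also necessary for the bound on the cycle. The proof builds functions that trace which agents have contributed, and whose early stationary points are as hard to find as Brouwer fixed points.

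**Index Terms**—Decentralized optimization; incremental methods; Hamiltonian cycle; shuffle-once; lower bounds.

## I. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected network whose agents hold $N$ functions in total, indexed by a set $I$. They cooperate to solve

$$\min_{x\in\mathbb R^p}\ F(x)=\frac1N\sum_{j\in I}f_j(x).\tag{1}$$

The functions have $L$-Lipschitz gradients and need not be convex. The goal is an $\epsilon$-stationary point, that is, a point with $\|\nabla F(x)\|\le\epsilon$. If the initial optimality gap is at most $\Delta$, gradient descent (GD) needs $O(T)$ iterations, where $T=L\Delta/\epsilon^2\ge1$.

Incremental methods save communication by moving a single token. In W-ADMM [2] the token performs a random walk. In WPG [3], and in the I-ADMM and PI-ADMM algorithms of Ye, Chen, Xiao, Skoglund and Poor [1], it repeats a Hamiltonian cycle. The experiments in [1], with i.i.d. data and $p=2$, favor the cycle. The convergence theory in [1] covers smooth, coercive, nonconvex functions but gives no rate. We ask how much communication any algorithm needs on this class once the order is fixed.

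### A. Related Works

With independent random access to the functions, SPIDER [4] and PAGE [5] use $O(N+\sqrt N\,T)$ gradients, which is optimal [6]. For shuffled variance reduction, the best guarantee in the comparison of [7] is $O(NT)$ unless the variance is bounded, and [7] asks whether shuffling can match independent sampling. The lower bounds surveyed in [8] concern particular algorithms.

The communication lower bounds of Arjevani and Shamir [9] do not cover randomly partitioned data, as they point out. For convex problems, random allocation does help [10]. Strongly convex finite sums even allow the same samples to be reused throughout, at polylogarithmic cost [11].

Our proof draws on several earlier ideas. Randomly embedded chains are standard in oracle lower bounds [12], [13]. Tracing a reused sample comes from adaptive data analysis [14], [15], and our tracing rule is a weighted-majority argument [16]. Feldman [17] used nearly orthogonal vectors to remove exponential dimension from a lower bound in statistical learning. We use the query hardness of Brouwer fixed points [18], [19] as a black box. Lemma 3 adapts the min-max construction of Bernasconi *et al.* [20], [21]. We claim no novelty for its mechanism, and prove it because we need a particular form.

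### B. Motivation and Contributions

In low dimension, every long arc of a random cycle represents the whole sum uniformly well. What matters in applications is how quickly this advantage disappears as $p$ grows. If the loss were logarithmic, a fixed cycle would beat GD for models of every realistic size. A lower bound in exponential dimension would not exclude this.

Our hard functions record which agents the algorithm has used, and then demand other agents. There are exponentially many possible records, and an algorithm can superpose them, so they cannot simply be packed into nearly orthogonal directions. Forcing a choice of one record creates ties, and ties are stationary points. We therefore make polylogarithmically many choices in parallel, and arrange that a simultaneous tie in all of them is hard to find.

The contributions are as follows. The two lower bounds assume $T\ge N\,\mathrm{polylog}(T)$, dimension at least a fixed polynomial in $T$, and $\mathrm{poly}(T)$ local oracle calls.

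- On a fixed Hamiltonian cycle, even a uniformly random one, every algorithm needs $\tilde\Omega(NT)$ transmissions. This covers all shuffle-once methods, as well as random initialization, random step sizes and added noise.
- On every connected network, shuffled or i.i.d. data can require $\tilde\Omega(rT)$ rounds. Hence GD is optimal up to logarithms on vertex-transitive networks with equal loads.
- A random cycle needs only $\tilde O(N+N^{2/3}p^{1/3}T)$ transmissions. Thus, for $T=\mathrm{poly}(N)$ in the above range, its advantage over GD vanishes at a dimension polynomial in $N$.

Section II gives the model and the results. Section III constructs the hard functions, Section IV analyzes them, and Section V concludes.

## II. Network Model and Main Results

### A. Network Model

**Assumption 1.** The graph $\mathcal G$ is connected and has $N$ storage positions. Each agent owns at least one position and at most $N/2$.

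Functions come from a list $f_1,\dots,f_n$ with $N\le n\le10N^2$. A *placement* $\pi$ assigns distinct labels in $[n]$ to the positions, and $I$ is the set of labels used. The placement is drawn once, from a distribution that does not depend on the functions. The distance between two placed labels is the graph distance between their owners.

**Assumption 2.** Each $f_j$ is coercive, has an $L$-Lipschitz gradient, and satisfies $f_j(0)-\inf f_j\le\Delta$.

**Definition 1.** A *call* to $f_j$ at $x$ returns either $(f_j(x),\nabla f_j(x))$, or $\arg\min_z f_j(z)+\frac\rho2\|z-x\|^2$ for a chosen $\rho\ge2L$. In a *$(K,Q)$-algorithm*, each agent makes at most $Q$ calls to its own functions at each time $\ell=0,\dots,K$. A call by agent $i$ at time $\ell$ may depend on $\pi$, on shared randomness, on its own earlier answers, and on the answers of each other agent $i'$ up to time $\ell-\mathrm{dist}(i,i')$. The output may depend on all answers.

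Thus there are $K$ communication rounds, with no limit on message size or memory.

**Definition 2.** The *majority radius* $r\ge1$ is the smallest radius of a ball in $\mathcal G$ containing more than $N/2$ positions.

### B. Communication Lower Bound

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put $\Lambda=\log_2(4TQ)$ and suppose that*

$$T\ge N\Lambda^C,\qquad p\ge T^C,\qquad K\le rT/\Lambda^C .$$

*For every network satisfying Assumption 1, every distribution of placements and every $(K,Q)$-algorithm, there are functions $f_1,\dots,f_n$ on $\mathbb R^p$ satisfying Assumption 2 for which the output is $\epsilon$-stationary with probability at most $1/10$.*

**Corollary 1.** *Let $T,p$ be as in Theorem 1, with $N\ge4$ agents holding one function each. Consider a token algorithm that repeats one uniformly random cyclic order and makes at most $Q$ calls per visit. To succeed with probability above $1/10$ on every instance, it needs more than $NT/(8\Lambda^C)$ transmissions.*

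*Proof.* With $K$ transmissions it is a $(K,Q)$-algorithm on the ring, where $r\ge N/8$. ∎

GD uses one lap per iteration, so Corollary 1 is tight up to a power of $\Lambda$. On a complete graph, a token making independent random jumps and occasional full sweeps implements [4], [5] with $O(N+\sqrt N\,T)$ transmissions.

**Corollary 2.** *Under the conditions of Theorem 1, every $(K,Q)$-algorithm has success probability at most $1/5$ when the $N$ functions are drawn i.i.d. from a suitable distribution on functions satisfying Assumption 2.*

*Proof.* Take $n=10N^2$ and draw labels uniformly. They are distinct with probability at least $19/20$, and they then form a uniform placement. ∎

On a vertex-transitive network with equal loads, any two balls of radius $r$ intersect. The diameter is then at most $2r$, and GD takes $O(rT)$ rounds.

### C. Necessity of Polynomial Dimension

**Proposition 1.** *Under Assumption 2, on a uniformly random cycle, a token algorithm with two gradient calls per visit succeeds with probability at least $9/10$ after $O\big(N+N^{2/3}(p\log 2NT)^{1/3}T\big)$ transmissions.*

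*Proof.* See Appendix D. ∎

**Remark 1.** For no $a>0$ can this be improved to $O(N+N^{1-a}p^{a/(4C)}T)$, even with $\mathrm{poly}(p)$ calls per visit. This follows from Corollary 1 with $T=N^2$ and $p=\lceil T^C\rceil$.

## III. Local Functions That Trace the Token

Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le2$. The construction has an integer parameter $d$, later chosen of order $\Lambda$. All polynomials written $\mathrm{poly}(d)$ have absolute degrees and coefficients.

### A. The Offer Rule

An *offer rule* assigns a set $S(\mathbf j)\subseteq[n]$ to every sequence $\mathbf j$ of labels. A *play* is a sequence of length at most $M$ in which each label belongs to the set offered after its predecessors. It is *complete* if its length is $M$.

**Lemma 1.** *If $M\ge10N\log_2n$, there is an offer rule with two properties. Each offer omits at most $3N/4$ labels. For every placement, each complete play of placed labels has at least $M/8$ consecutive pairs at distance at least $r$.*

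*Proof.* Call a consecutive pair *short for $\pi$* if both labels are placed, at distance less than $r$. Give $\pi$ the weight $2^u$, where $u$ is its number of short pairs so far.

For each $\pi$, at most $N/2$ next labels create a short pair. Hence at most $3N/4$ labels do so for more than $2/3$ of the total weight. Omit exactly these labels.

The total weight starts at no more than $n^N$ and grows by a factor of at most $5/3<2^{3/4}$ per pair. Every $\pi$ therefore has at most $N\log_2n+\frac34(M-1)$ short pairs. At least $M/8$ pairs remain. ∎

### B. The Signature Tree

Let $H=\lceil\log_2n\rceil$. We expand each incomplete play $\mathbf j$ into a subtree with $2H+2$ levels, called *stage $\mathbf j$*. Each node $s$ carries a label set $J_s$ and a number $\theta_s$.

The stage begins with a path of $H+2$ nodes, all with $J_s=S(\mathbf j)$, on which $\theta_s$ takes the values $1,\frac12,\dots,2^{-H},0$. The first node is the *entry*. In the next $H$ levels, $\theta_s=0$ and each set is split as evenly as possible between two children. A singleton is copied to a single child.

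The stage ends in nodes with $J_s=\{j\}$. Unless $(\mathbf j,j)$ is complete, the only child of such a node is the entry of stage $(\mathbf j,j)$. A root $o$ precedes the first entry. The tree has levels $0,\dots,m$, where $m=M(2H+2)$. We write $c^-$ for the parent of $c$.

Give each node $s\ne o$ a Euclidean space with a basis of *generators* $v_{s,j}$, $j\in J_s$, such that

$$\langle v_{s,j},v_{s,j'}\rangle=\mathbb 1\{j=j'\}+\theta_s.\tag{2}$$

The root has one unit generator. Let $\mathcal K_s$ be the cone of nonnegative combinations of the generators. Vectors in this cone have nonnegative inner products.

For each label $j$, define a linear map $A_c^j$ from the space of $c^-$ to that of $c$.

- If $c$ is an entry, it sends the single generator of $c^-$ to $v_{c,j}$ if $j\in J_c$, and to zero otherwise.
- If $c$ is not an entry, it sends $v_{c^-,i}$ to $v_{c,i}$ for $i\in J_c$, and the other generators to zero. It does not depend on $j$.

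These maps have norm at most $\sqrt2$ and send cones into cones. Put $\bar A_c=\frac1N\sum_{j\in I}A_c^j$. For every non-leaf $s$ and every $k\in\mathcal K_s$,

$$\|\bar A_ck\|\ge\|k\|/4\quad\text{for some child }c\text{ of }s.\tag{3}$$

At an entry this follows from $|J_c\cap I|\ge N/4$ and $\theta_c=1$. At other nodes, some child retains half of the squared norm. For the last edge of the initial path this uses $2^{-H}\le1/n$.

Informally, each agent supplies a shared direction plus a private signature. The stage removes the shared direction gradually and then identifies one signer.

### C. A Saddle That Is Hard to Find

**Lemma 2** (Babichenko [19], extending [18])**.** *There are absolute constants $L_h,\gamma_0,c_0>0$ such that the following holds for all large $d$. For every randomized algorithm making at most $2^{c_0d}$ evaluations, there is a map $h:[0,1]^d\to[0,1]^d$, $L_h$-Lipschitz in $\|\cdot\|_\infty$, on which it finds $v$ with $\|h(v)-v\|_\infty\le\gamma_0$ with probability at most $1/20$.*

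We call such a $v$ a *solution for $h$*.

**Lemma 3.** *There are $D=\mathrm{poly}(d)$ and $\epsilon_*=1/\mathrm{poly}(d)$ such that each $L_h$-Lipschitz $h$ defines a smooth function $\Xi:\mathbb R^D\times[0,1]^D\to\mathbb R$ with the following properties.*

1. *The value $|\Xi(0,0)|$ and the first two derivatives of $\Xi$ are bounded by $\mathrm{poly}(d)$.*
2. *On any given ball of radius $1/\mathrm{poly}(d)$, $\Xi$ is determined by $\mathrm{poly}(d)$ evaluations of $h$.*
3. *A solution for $h$ can be found with $\mathrm{poly}(d)$ evaluations from any $(Y,\xi)$ satisfying*

$$\|Y+\nabla_Y\Xi\|\le\epsilon_*,\qquad\langle\nabla_\xi\Xi,\xi'-\xi\rangle\le\epsilon_*\quad\forall\xi'\in[0,1]^D.\tag{4}$$

*Proof.* See Appendix A. ∎

### D. The Local Functions

Each level $t\ge1$ has $D$ *slots* $\alpha\in[D]$. A slot has one block $k_{s,\alpha}$ in the space of each node $s$ of that level. The level also has one block $\xi_t\in\mathbb R^D$. Let $\mathcal H$ be the orthogonal sum of all blocks, and put $a_{s,\alpha}=\|k_{s,\alpha}\|$. Define the compact convex set $\mathcal C\subset\mathcal H$ by

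$$k_{s,\alpha}\in\mathcal K_s,\qquad\sum_{s\text{ in level }t}a_{s,\alpha}\le1,\qquad\xi_t\in[0,1]^D.\tag{5}$$

By convention, each $k_{o,\alpha}$ is the constant unit generator of the root. Set

$$\eta=\frac1{100D},\qquad\tau=\frac\eta{40},\qquad\Psi(a)=\psi(10a-8),\qquad g_s=\sum_\alpha\Psi(a_{s,\alpha}),$$

$$\Phi(b,k)=\langle b,k\rangle+\psi(2\|k\|/\tau-1)\big(2\|k\|-\langle b,k\rangle\big).$$

The base reward of label $j$ is the following sum over non-root nodes $c$:

$$G_j^0(k)=\frac12\sum_{c,\alpha}a_{c,\alpha}^2+\eta\sum_{c,\alpha,\alpha'}\Psi(a_{c^-,\alpha'})\,\Phi(A_c^jk_{c^-,\alpha'},k_{c,\alpha}).\tag{6}$$

The first term favors a single winning node in each slot. The second lets a winner pull on its children.

Next we measure ties. Order the nodes of each level. In slot $(t,\alpha)$, put

$$e_c=\psi(a_{c,\alpha}/\tau-1),\qquad\zeta_c=e_c\Big(\sum_{c'<c}e_{c'}-\sum_{c'>c}e_{c'}\Big),$$

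$$Z=\psi(2\|\zeta\|-1)\frac{\zeta}{\|\zeta\|},\qquad\omega_{t,\alpha}=\sum_cZ_c\,(a_{c,\alpha}+2\eta g_{c^-}),\tag{7}$$

with $Z=0$ when $\zeta=0$. The entries of $Z$ sum to zero and vanish where $a_{c,\alpha}\le\tau$. If two blocks have norm at least $2\tau$, their entries of $\zeta$ differ by at least $2$, so $\|Z\|=1$.

For parameters $\sigma,\beta,\delta\in(0,1)$, define

$$G_j(k)=G_j^0(k)+\sigma^2\sum_{t=1}^m\Xi(\omega_t/\sigma,\xi_t),\tag{8}$$

$$B_j(y)=\max_{k\in\mathcal C}\Big\{\langle y,k\rangle-\tfrac12\|k\|^2+\beta G_j(k)-\delta\,\Sigma(k)\Big\}.\tag{9}$$

Here $\omega_t=(\omega_{t,\alpha})_\alpha$, and the linear functional $\Sigma$ sums the coefficients of all generators.

The reward $G_j$ is a sum of $m$ terms, each involving two consecutive levels. In a slot, at most $2/\tau$ blocks have norm at least $\tau/2$, and at most one has norm at least $0.8$. Apart from its quadratic part, each term therefore depends locally on only $\mathrm{poly}(d)$ blocks. On the convex set $\mathcal C$, its value, its gradient and the Lipschitz constant of its gradient are thus bounded by some $P=\mathrm{poly}(d)$, uniformly in $\sigma$, $n$ and $m$.

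We take $\beta\le1/(4P)$. The objective in (9) is then $\frac12$-strongly concave, and its maximizer is $k_j(y)=\nabla B_j(y)$.

Finally, let $W:\mathcal H\to\mathbb R^p$ have independent $\mathcal N(0,1/p)$ entries in an orthonormal basis. With $R=100\sqrt{Dm}$, the local functions are, up to scaling,

$$f_j(x)=\tfrac12\|x\|^2-\psi(2-\|x\|/R)\,B_j(W^\top x).\tag{10}$$

## IV. Information and Stationarity Analysis

### A. Information Analysis

Let $\mathcal P$ be a prefix-closed set of plays containing the empty play. In every slot, call a generator $v_{s,i}$ of stage $\mathbf j$ *known* if $(\mathbf j,i)\in\mathcal P$. Let $V_{\mathcal P}$ be the span of the known generators and all $\xi$-blocks, and let $\Pi$ be the orthogonal projection onto it. We say that $\mathcal P$ *admits* $j$ if it is closed under appending $j$ whenever the result is a play.

**Lemma 4.** *Suppose that $\mathcal P$ admits $j$ and that*

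$$\langle y,w-\Pi w\rangle<\delta/n\quad\text{for every generator }w.\tag{11}$$

*Then $k_j(y)\in V_{\mathcal P}$ and $B_j(y)=B_j(\Pi y)$.*

*Proof.* Let $J'_s$ be the set of known labels at $s$, and put $\lambda_s=\theta_s/(1+|J'_s|\theta_s)$. For an unknown generator $w=v_{s,i}$, equation (2) gives

$$\Pi w=\lambda_s\sum_{i'\in J'_s}v_{s,i'}.$$

Hence $\Pi\mathcal C\subseteq\mathcal C$. Also, $w^\perp=w-\Pi w$ satisfies $\Sigma(w^\perp)=1/(1+|J'_s|\theta_s)\ge1/n$.

Let $k$ maximize (9) over $\mathcal C\cap V_{\mathcal P}$. We claim that $\langle\nabla G_j(k),w^\perp\rangle\le0$. The block $(s,\alpha)$ of this gradient is a sum of three kinds of terms:

- multiples of $k_{s,\alpha}$;
- multiples of $A_s^jk_{s^-,\alpha'}$;
- nonnegative multiples of $(A_c^j)^\top k_{c,\alpha'}$, for children $c$ of $s$.

The first two kinds lie in $V_{\mathcal P}$, since $\mathcal P$ admits $j$. For the third kind, consider $\langle k_{c,\alpha'},A_c^jw^\perp\rangle$.

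If $\theta_s=0$, it vanishes. Indeed, either $A_c^jw$ is zero or an unknown member of an orthonormal basis, or $c$ is an entry with no known generator.

If $\theta_s>0$, then $J'_c=J'_s$ and $\lambda_c\le\lambda_s$. The inner product equals

$$(\lambda_c-\lambda_s)\Big\langle k_{c,\alpha'},\sum_{i'\in J'_s}v_{c,i'}\Big\rangle\le0 .$$

This proves the claim.

By the claim and (11), the objective in (9) has nonpositive derivative at $k$ along every $w^\perp$. For $k'\in\mathcal C$, write $k'-k=(\Pi k'-k)+(k'-\Pi k')$. The first part is a feasible direction of the restricted problem. The second is a nonnegative combination of vectors $w^\perp$. Concavity now gives $k=k_j(y)$. The same argument applies to $\Pi y$, which has the same restricted problem. ∎

### B. Stationarity Analysis

Fix a placement, and let bars denote averages over $j\in I$. Call $k\in\mathcal C$ *balanced* if

$$\langle\nabla\bar G(k),k'-k\rangle\le\sigma^3\tag{12}$$

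for every $k'\in\mathcal C$ that differs from $k$ in only one level.

**Lemma 5.** *For a suitable $\sigma=1/\mathrm{poly}(d)$, the following holds. If $k$ is balanced and its node blocks in level $m$ vanish, then $(\omega_t/\sigma,\xi_t)$ satisfies (4) for some $t$.*

*Proof.* See Appendix B. ∎

**Lemma 6.** *Choose $\beta=1/\mathrm{poly}(d)$ small enough, and put $\epsilon_0=\beta^2$ and $\delta=\epsilon_0/\sqrt n$. There are absolute constants $C_0,L_0$ such that, for $p\ge(nmd)^{C_0}$, an event $\mathcal W$ depending only on $W$ has probability at least $0.99$. On this event the following hold for every $h$ and every placement.*

1. *Each $f_j$ satisfies Assumption 2 with $L=L_0$ and $\Delta=6Dm$.*
2. *If $\|\nabla F(x)\|\le\epsilon_0$, then $\|x\|<R$ and $\bar k=\frac1N\sum_{j\in I}k_j(W^\top x)$ is balanced.*
3. *Each call, and each vector $k_j(W^\top x)$, is determined exactly by $m^2\,\mathrm{poly}(d)$ adaptive evaluations of $h$.*

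*Proof.* See Appendix C. ∎

### C. Proof of Theorem 1

*Parameters.* Put $d=\lceil C_1\Lambda\rceil$ for a large absolute constant $C_1$. Take the largest $M$ with $m\le T\epsilon_0^2/(6DL_0)$. Since $H=O(\Lambda)$, we have $M\ge T/\Lambda^{O(1)}$. For $C$ large enough, Lemmas 1 and 6 apply and

$$K/r+1<M/8.\tag{13}$$

With $\lambda=L_0\epsilon/(L\epsilon_0)$, the functions $(L\lambda^2/L_0)f_j(\cdot/\lambda)$ satisfy Assumption 2 on $\mathcal W$. Their $\epsilon$-stationary points correspond to $\epsilon_0$-stationary points for (10), so we work with (10). Fix $h$ for now.

*What an agent can know.* Let $\mathcal P(i,\ell)$ consist of the empty play and all plays $(j_1,\dots,j_q)$ of placed labels with

$$\sum_{u<q}\mathrm{dist}(j_u,j_{u+1})+\mathrm{dist}(j_q,i)\le\ell .$$

This set is prefix-closed and admits every label of agent $i$. It contains $\mathcal P(i',\ell')$ whenever $\mathrm{dist}(i,i')\le\ell-\ell'$.

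For $j\in I$, form $\mathcal P_j$ from $\bigcup_i\mathcal P(i,K)$ by appending $j$ any number of times. In a play of $\mathcal P_j$, at most $K/r+1$ consecutive pairs have distance at least $r$. By (13) and Lemma 1, $\mathcal P_j$ contains no complete play. Thus no generator of level $m$ is known for $\mathcal P_j$.

*An ideal run.* Answer each call of agent $i$ at time $\ell$ using (10) with $B_j(\Pi W^\top x)$ in place of $B_j(W^\top x)$, where $\Pi$ belongs to $\mathcal P(i,\ell)$. For a proximal call, return the lexicographically first global minimizer.

The *test point* of a call is the query for a gradient call, and the answer for a proximal call. The output also serves as a test point, once for each $\mathcal P_j$.

Condition on $\pi$ and the algorithm's randomness. By induction, each test point $x$ is a function of the corresponding $W\Pi$, which is independent of $W(w-\Pi w)$. If $\|x\|\le2R$, then $\langle W^\top x,w-\Pi w\rangle$ is conditionally a centered Gaussian with variance at most $8R^2/p$. It reaches $\delta/n$ with probability at most

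$$\exp\big(-p\delta^2/(16R^2n^2)\big).$$

There are at most $nD2^{m+1}$ generators and $QN(K+2)$ test points. For $C$ large enough, a union bound shows that, with probability at least $0.99$, condition (11) holds at every test point of norm at most $2R$.

On this event, Lemma 4 shows that the ideal and true functions agree near the test point of each call. Outside the ball of radius $2R$ they agree by definition. On $\mathcal W$ the true proximal objective is strongly convex, so the ideal proximal answer is also its minimizer. The two runs therefore coincide. Lemma 4 further shows that, at the output, every $k_j$ has zero node blocks in level $m$.

*Reduction to fixed points.* Consider the following algorithm with access to $h$. Sample $W$, and stop unless $\mathcal W$ holds. Sample $\pi$, simulate the optimization algorithm, and compute $\bar k$ at its output. Apply Lemma 3(3) to each level.

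By Lemma 6(3), this uses at most $(TQ)^{O(1)}\mathrm{poly}(d)$ evaluations, which is at most $2^{c_0d}$ for large $C_1$. Suppose that $\mathcal W$ and the event of the ideal run hold, and that the output is $\epsilon_0$-stationary. Then Lemmas 5 and 6(2) show that a solution for $h$ is found.

Lemma 2 now supplies an $h$ for which

$$\Pr[\mathcal W\text{ holds and the output is }\epsilon_0\text{-stationary}]\le0.05+0.01 .$$

Hence some fixed $W\in\mathcal W$ gives success probability at most $0.06/0.99<1/10$. ∎

## V. Conclusions

At high accuracy and in polynomial dimension, no algorithm on a fixed cycle improves on GD for smooth nonconvex problems by more than logarithmic factors, given polynomially many local calls. Choosing the cycle at random or drawing the data i.i.d. does not change this.

This is a worst-case oracle bound, and the hard functions have exponentially long descriptions. It does not cover convex problems such as those in the experiments of [1], or the range $T<N\Lambda^C$. We have not optimized the exponent of the dimension, and its exact value remains open.

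## Appendix A: Proof of Lemma 3

Symbols introduced here are local to this appendix.

*Smoothing.* Let $\gamma=\gamma_0/2$ and $\varsigma=\gamma/L_h$. Take $d+1$ cubic grids of side $\varsigma$, shifted along the diagonal by multiples of $\varsigma/(d+1)$. Every point is at distance at least $\varsigma/(2d+2)$ from the faces of some grid, since each coordinate rules out at most one grid.

Give each cell a smooth product bump, equal to one at that distance from its faces and zero within half that distance. Let $\tilde h$ be the bump-weighted average of the values of $h$ at the cell centers, after projecting the centers onto the cube.

Then $\tilde h:\mathbb R^d\to[0,1]^d$ has three derivatives bounded by $\mathrm{poly}(d)$, and $\|\tilde h-h\|_\infty\le\gamma$ on the cube. On a ball of radius $1/\mathrm{poly}(d)$ it is determined by $d+1$ evaluations. Put $e(v)=v-\tilde h(v)$. Any point of the cube with $\|e(v)\|_\infty\le\gamma$ is a solution.

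*A min-max function.* Let $J=\lceil1/\gamma\rceil$, and let $b=\mathrm{poly}(d)$ be a large integer. For each $q=(l,i)\in[d]\times[J]$ and each integer $\iota$ with $|\iota|\le b^2$, take variables $u_{q\iota},\xi_{q\iota}\in[0,1]^d$. Thus $D=d^2J(2b^2+1)$. Put $w_{q\iota}=u_{q\iota}-\xi_{q\iota}$ and define

$$z_q=\psi\Big(\frac{32}{\gamma^2b}\sum_\iota\|w_{q\iota}\|^2-1\Big),\qquad v_l=\frac1J\sum_iz_{(l,i)},\qquad s_{(l,i)}=\psi\big(J\tilde h_l(v)-i+1\big),$$

$$U_q=\sum_\iota\langle e(u_{q\iota}),w_{q\iota}\rangle,\qquad\Theta(u,\xi)=\sum_qs_qU_q+\sum_{q,\iota}\frac{\iota}{2b}\|w_{q\iota}\|^2 .$$

For one pair $(q,\iota)$, with indices suppressed,

$$\nabla_u\Theta=s_q\big(e(u)+e'(u)^\top w\big)+\mu w,\qquad\nabla_\xi\Theta=-s_qe(u)-\mu w .$$

Here $\mu=\iota/b+\Delta_q$. The term $\Delta_q$ comes from differentiating $z_q$. It does not depend on $\iota$, and

$$|\Delta_q|\le\mathrm{poly}(d)\,b^{-1}\max_{q'}|U_{q'}|.\tag{14}$$

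The polynomials in (14) and in the next estimates do not depend on $b$.

Suppose that, for all pairs and all $u'\in[0,1]^d$,

$$\langle\nabla_u\Theta,u'-u\rangle\ge-b^{-4},\qquad\langle\nabla_\xi\Theta,u'-\xi\rangle\le b^{-4}.\tag{15}$$

We show that $v$ or some $u_{q\iota}$ is a solution. Assume that $\|e(u_{q\iota})\|>\gamma$ for all pairs.

Take $u'=\xi$ in the first inequality and $u'=u$ in the second. This gives

$$|\mu|\,\|w\|^2\le b^{-4}+s_q\,\mathrm{poly}(d)\,\|w\|.\tag{16}$$

Hence $\|w\|\le\mathrm{poly}(d)/|\mu|+b^{-2}|\mu|^{-1/2}$. For fixed $q$, the numbers $\mu$ have spacing $1/b$. At most two have $|\mu|<1/b$, and for these we use $\|w\|\le\sqrt d$. Summing gives $|U_q|\le\mathrm{poly}(d)\,b\log b$.

By (14), $|\Delta_q|\le\mathrm{poly}(d)\log b\le b-1$ for large $b$. So for each $q$, at least $b$ indices $\iota$ have $|\mu|\le1$.

If $s_q=0$, then (16) gives $\sum_\iota\|w\|^2\le2d+3/b$, and thus $z_q=0$.

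If $s_q=1$, take $u'=\tilde h(u)$ in the second inequality of (15). It becomes

$$\langle e(u)+\mu w,\ e(u)-w\rangle\le b^{-4}.$$

When $|\mu|\le1$ this forces $\|w\|>\gamma/4$, since otherwise the left side is at least $7\gamma^2/16$. Hence $z_q=1$.

For each $l$, it follows that $\sum_iz_{(l,i)}$ lies between $\lfloor J\tilde h_l(v)\rfloor$ and $\lceil J\tilde h_l(v)\rceil$. Therefore $\|e(v)\|_\infty\le1/J\le\gamma$.

*Definition of $\Xi$.* Extend $\Theta$ to $u\in\mathbb R^D$ by a smooth coordinatewise clipping that is the identity on $[0,1]$. For a small $\kappa=1/\mathrm{poly}(d)$, set

$$\Xi(Y,\xi)=\tfrac12\mathrm{dist}(Y,[0,1]^D)^2-\tfrac12\|Y\|^2+\kappa\,\Theta(Y,\xi),\qquad\epsilon_*=\kappa^2 .$$

The first two terms have gradient $-u$, where $u$ is the projection of $Y$ onto the cube. Mollify these two terms so that they are smooth and their gradient changes by at most $\kappa^2$. Properties 1 and 2 follow from the formulas.

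Under (4), $\|Y-u+\kappa\nabla_Y\Theta\|\le2\kappa^2$, and so $\|Y-u\|\le\kappa\,\mathrm{poly}(d)$. Also $\langle Y-u,u'-u\rangle\le0$ for $u'$ in the cube. Thus both inequalities in (15) hold at $(u,\xi)$ with tolerance $\kappa\,\mathrm{poly}(d)$, which is at most $b^{-4}$ for small $\kappa$. Testing $v$ and all the $u_{q\iota}$ proves property 3. ∎

## Appendix B: Proof of Lemma 5

Let $t\ge1$ be the first level in which every node block has norm below $0.9$. Fix any slot of this level and suppress its index. Put

$$\Gamma_c=\nabla_{k_c}\bar G^0,\qquad\nu=\max_c\ \max_{u\in\mathcal K_c,\ \|u\|=1}\langle\Gamma_c,u\rangle,\qquad\phi_c=\langle\Gamma_c,k_c/a_c\rangle,$$

where $\phi_c$ is used only when $a_c>0$. Note that $\phi_c\le\nu$.

In this slot, the last term of (8) has gradient of norm at most $\sigma\,\mathrm{poly}(d)$. Compare $k$ in (12) with the point that puts the whole slot on a unit vector attaining $\nu$. We obtain

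$$\nu\Big(1-\sum_ca_c\Big)+\sum_ca_c(\nu-\phi_c)\le\sigma\,\mathrm{poly}(d).\tag{17}$$

The polynomials in this appendix do not depend on $\sigma$.

*The forces.* Let $b,k\in\mathcal K_c$ with $\|b\|\le\sqrt2$, and put $\chi=\psi(2\|k\|/\tau-1)$. Then

$$\nabla_k\Phi=(1-\chi)b+\lambda\,k/\|k\|,\qquad2\chi\le\lambda\le2\chi+8,\qquad\nabla_b\Phi=(1-\chi)k,$$

where the term with $\lambda$ is absent near $k=0$. So every contribution to $\Gamma_c$ is nonnegative on $\mathcal K_c$. In particular $\phi_c\ge a_c$. Moreover,

$$\phi_c\le a_c+10\eta g_{c^-}\ \text{ if }a_c\le0.8,\qquad\phi_c=a_c+2\eta g_{c^-}\ \text{ if }\tau\le a_c\le0.8.\tag{18}$$

Some block of level $t-1$ has norm at least $0.9$. Since $\Phi$ is affine in $b$, inequality (3) provides a child whose reward contains $\eta\Phi(b,k_c)$ with $\|b\|\ge0.225$. The gradient of $\Phi(b,\cdot)$ lies in $\mathcal K_c$ and has norm at least $\max\{0.225(1-\chi),2\chi\}\ge0.1$. Hence $\nu\ge\eta/10=4\tau$.

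*Every slot is tied.* Suppose that the largest $a_c$ lies in $[0.7,0.9)$. Then $\nu\ge0.7$, while (18) gives $\phi_{c'}\le0.4$ for every other block. The left side of (17) is then at least $0.03$, which is impossible for small $\sigma$. Thus all $a_c<0.7$.

Now consider the blocks with $a_c<2\tau$. At most $2D$ of them have $g_{c^-}>0$, and their norms sum to at most $0.001$. The others have $\phi_c=a_c\le\nu/2$. By (17), their norms and the unused budget $1-\sum_ca_c$ sum to at most $0.01$.

The blocks with $a_c\ge2\tau$ therefore have norms summing to more than $0.9$. There are at least two of them, so $\|Z\|=1$.

*The ties solve (4).* Let $\partial_Z$ denote the derivative under rescaling the blocks so that $a_c$ changes at rate $Z_c$. Steps of length $\tau$ in both directions are feasible, so $|\partial_Z\bar G|\le\sigma^3/\tau$.

By (7) and (18), $\partial_Z\bar G^0=\omega_{t,\alpha}$. The entries of $\partial_ZZ$ sum to zero and vanish where $a_c\le\tau$. Using (17), we get

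$$\partial_Z\omega_{t,\alpha}=\|Z\|^2+\sum_c(\phi_c-\nu)\,\partial_ZZ_c=1+O(\sigma\,\mathrm{poly}(d)).$$

No other variable $\omega$ changes, because $\Psi$ vanishes below $0.8$. With $Y=\omega_t/\sigma$, it follows that

$$|Y_\alpha+\partial_{Y_\alpha}\Xi(Y,\xi_t)|\le\sigma\,\mathrm{poly}(d).$$

This holds for every slot $\alpha$. Varying $\xi_t$ in (12) also gives $\langle\nabla_\xi\Xi,\xi'-\xi_t\rangle\le\sigma$. A sufficiently small $\sigma=1/\mathrm{poly}(d)$ yields (4). ∎

## Appendix C: Proof of Lemma 6

Put $S_0=\lceil(15R/\delta)^2\rceil$ and $\mu=\epsilon_0/\sqrt{2Dm}$. Let $\mathcal W$ be the event that

$$\big|\|Wk\|^2-\|k\|^2\big|\le\mu\|k\|^2\tag{19}$$

for all $k$ with at most $N(S_0+m)+1$ nonzero blocks.

A $p\times q$ matrix with $\mathcal N(0,1/p)$ entries has all singular values within $\sqrt{q/p}+u$ of one, except with probability $2e^{-pu^2/2}$ [22]. There are at most $D2^{m+2}$ blocks, each of dimension at most $n+D$. A union bound over supports gives $\Pr[\mathcal W]\ge0.99$ for $p\ge(nmd)^{C_0}$.

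*Part 1.* Let $\|x\|\le3R$ and $y=W^\top x$. Shrinking a nonzero node block of $k_j(y)$ is feasible, and $\Sigma(k)\ge\|k\|/2$ on each cone. By optimality, the corresponding block of $y+\beta\nabla G_j$ has norm at least $\delta/2$.

On any $S_0$ blocks, this vector has norm at most $6R+2\beta P\sqrt m<\delta\sqrt{S_0}/2$. Thus $k_j(y)$ has at most $S_0+m$ nonzero blocks, counting the $\xi$-blocks.

Let $x,x'$ be two points in this ball, with maximizers $k,k'$. Strong concavity and (19) give

$$\tfrac12\|k-k'\|^2\le\langle W(k-k'),x-x'\rangle\le2\|k-k'\|\,\|x-x'\|.\tag{20}$$

So on this ball, $B_j(W^\top x)$ has the $8$-Lipschitz gradient $Wk_j$, of norm at most $2\sqrt{2Dm}$. Also $|B_j(0)|\le m$.

The product rule now shows that $\nabla f_j$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$, and that $\|\nabla f_j(x)-x\|\le R/2$ everywhere. Moreover, $f_j(0)\le m$ and

$$f_j(x)\ge\tfrac12\|x\|^2-m-2\sqrt{2Dm}\,\|x\|\ge-m-4Dm .$$

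*Part 2.* The gradient bound forces $\|x\|<R$, where $\nabla F(x)=x-W\bar k$. Write

$$y-\bar k=W^\top(x-W\bar k)+(W^\top W\bar k-\bar k).$$

By (19), every block of this vector has norm at most $2\epsilon_0+\mu\|\bar k\|\le3\epsilon_0$.

The set $\mathcal C$ is a product over levels, and $k_j$ is the projection onto it of $y-\delta\nabla\Sigma+\beta\nabla G_j(k_j)$. Only the last term depends on $j$. Hence $k_j$ is within $4\beta P$ of $\bar k$ in each level.

Fix a level, and take all inner products within it. For $k'\in\mathcal C$, optimality and the bound $\delta\Sigma(k')\le D\epsilon_0$ on this level give

$$\beta\langle\nabla G_j(k_j),k'-k_j\rangle\le\langle k_j-y,k'-k_j\rangle+D\epsilon_0 .$$

The right side is concave in $k_j$, so its average over $j$ is at most $\langle\bar k-y,k'-\bar k\rangle+D\epsilon_0$. The block norms of $k'-\bar k$ sum to at most $3D$, so this average is at most $10D\epsilon_0$. Replacing $k_j$ by $\bar k$ on the left gives

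$$\langle\nabla\bar G(\bar k),k'-\bar k\rangle\le10D\beta+O(\beta P^2D).$$

This is at most $\sigma^3$ for small $\beta$.

*Part 3.* By Lemma 3(2), $m\,\mathrm{poly}(d)$ evaluations determine $G_j$ within a radius $\varrho=1/\mathrm{poly}(d)$ of any given point of $\mathcal C$. The projection formula above expresses $k_j(y)$ as the fixed point of a $\frac12$-contraction. After $O(\log md)$ iterations we are within $\varrho/4$ of it. Maximizing over the ball on which $G_j$ is now known gives $k_j(y)$ exactly.

For $\|x\|\le2.5R$, inequality (20) shows that the same evaluations determine $f_j$ within distance $\varrho/16$ of $x$. For larger $x$, the function is locally $\frac12\|x\|^2$.

For a proximal call, iterate the $\frac12$-contraction $z\mapsto x-\nabla f_j(z)/\rho$ from $z=\rho x/(1+\rho)$. The initial error is at most $R$, because $\|\nabla f_j(z)-z\|\le R/2$. After $O(\log md)$ steps, the answer lies inside a ball on which $f_j$ is known. ∎

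## Appendix D: Proof of Proposition 1

Let $b=\lfloor c(N/(p\log2NT))^{1/3}\rfloor$ for a small absolute constant $c$. If $b=0$, GD meets the bound. Otherwise take $b$ disjoint consecutive arcs of $\lfloor N/b\rfloor$ agents, and put $\varsigma=\epsilon/(4L)$.

With probability at least $9/10$, the following holds for every arc and all $x,x'$ of norm at most $12T\varsigma$ with $\|x-x'\|\le\varsigma$. The arc average of $\nabla f_j(x')-\nabla f_j(x)$ is within $\epsilon/(4b)$ of the full average.

To see this, use a net of mesh $\varsigma/(16b)$ for the two points and a $\frac12$-net for directions. There are $(bT+1)^{O(p)}$ combinations. For each arc and combination, Hoeffding's inequality without replacement [23] bounds the probability of a deviation above $\epsilon/(16b)$ by $2e^{-\Omega(N/b^3)}$. Moving to the net changes the error by at most $\epsilon/(16b)$.

The token alternates between two kinds of laps, using the estimator of [4]. The first computes $g=\nabla F(x)$. In the second, it does the following at each arc. If $\|g\|\le3\epsilon/4$, it outputs $x$. Otherwise it moves to $x'=x-\varsigma g/\|g\|$ and adds the arc average of $\nabla f_j(x')-\nabla f_j(x)$ to $g$.

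By induction, $\|g-\nabla F(x)\|\le\epsilon/4$, and each move decreases $F$ by at least $3\epsilon^2/(32L)$. There are therefore at most $11T$ moves, all inside the ball above, and the output is $\epsilon$-stationary. This takes $O(1+T/b)$ laps. ∎
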